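\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\PLT}{\textsc{PLT}}

\title{Optimal precision@$k$ regret bounds for probabilistic label trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
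Probabilistic label trees (\PLT s) reduce multi-label classification to binary problems located in the nodes of a tree. Wydmuch et al.\ bounded the precision@$k$ regret of a \PLT{} by the regrets of its node classifiers under a strongly proper loss. In this generality, the known bounds grow with the depth of the tree or with the number of labels. In this paper, we determine the best possible bound. For every tree, every $k$, every weighting of the nodes, and every smooth symmetric strongly proper loss, the optimal constant equals an explicit \emph{capacity} of the tree, up to a universal factor. This gives the true worst-case dependence on the depth for each loss, and characterizes the losses for which the depth does not matter. For the two most common losses the results are exact. For squared loss we find the optimal constant on every tree. For logistic loss we find the optimal leading constant on every tree, and the entire optimal regret transform whenever the tree has two disjoint subtrees with at least $k$ labels each.
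\end{abstract}

\section{Introduction}

In document tagging, recommendation, and online advertising, a classifier often has to select a few labels out of millions. Its quality is usually measured by precision@$k$, the fraction of relevant labels among the $k$ returned ones. Probabilistic label trees (\PLT s)~\citep{Jasinska2016} make such problems tractable by writing the probability of each label as a product of conditional probabilities along a path in a tree. Each factor is estimated by a binary classifier.

The guarantee behind this reduction is due to \citet{Wydmuch2018}. They showed that the precision@$k$ regret is at most twice the largest error in a label probability, and bounded this error by a sum of square roots of node regrets. This proves consistency, but it does not say how much precision is really lost for a given excess of the training loss.

In this work, we answer that question. Let $C$ be the smallest constant such that the squared precision@$k$ regret is always at most $C$ times the regret of the training loss. We prove the following.
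\begin{itemize}
\item For every strongly proper loss, $C$ is bounded in terms of the energy of a flow on the tree. For squared loss this bound is an equality on every tree (Theorem~\ref{thm:energy}).
\item For every smooth symmetric strongly proper loss, $\Gamma/10\le k^2C\le 36\,\Gamma$, where the capacity $\Gamma$ is given by a recursion over the tree (Theorem~\ref{thm:main}). This is our main result. Earlier analysis gives $C=O(d)$ on trees of depth $d$. We find the true order for each loss, and every power of $d$ between $0$ and $1$ occurs (Corollary~\ref{cor:depth}).
\item For logistic loss, we give a nonlinear bound that is attained at every value of the regret (Theorem~\ref{thm:psi}). We also give the exact leading constant for every tree, $k$, and node weights (Theorem~\ref{thm:leading}).
\end{itemize}

We begin with earlier work. Sections~\ref{sec:problem} and~\ref{sec:plt} define the problem and the model, and Section~\ref{sec:subopt} shows the limits of the existing bounds. Section~\ref{sec:optimal} contains the general results, and Section~\ref{sec:log} those for logistic loss. The longer proofs are collected in the appendices.

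\section{Related work}

Label trees were first used for multi-class problems, for example in hierarchical softmax~\citep{Morin2005}. \citet{Beygelzimer2009} bounded the error of a product of node estimates under squared loss, and observed that the dependence on the depth can be tight for probability estimation. \citet{Dembczynski2016} bounded the 0/1 regret of multi-class trees in terms of their log-loss regret.

For multi-label problems, the closest results are those of \citet{Wydmuch2018} and their extension by \citet{JasinskaKobus2020}. The latter paper notes that the conditional bound can be multiplied by $\min(k,m-k)/k$, where $m$ is the number of labels. It also gives unconditional bounds, in which a node is charged for all labels below it. Both papers treat all strongly proper composite losses~\citep{Agarwal2014} through the strong properness constant alone.

More is known for logistic loss. \citet{Prabhu2020} apply the chain rule for relative entropy along the paths of a label tree, and relate ranking regret to the largest estimation errors. The chain rule, Pinsker's inequality, and the bound of \citet{Wydmuch2018} together give $C\le2$ for the unweighted logistic objective. We therefore regard the existence of a depth-free bound for this loss as known. What is new in Section~\ref{sec:log} is the exact bound and its dependence on the tree. A similar independence of the horizon under log loss appears in imitation learning~\citep{Foster2024}.

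We borrow three further tools. Optimal regret transforms were introduced for binary classification by \citet{Bartlett2006}. The description of a proper loss by its weight function is classical, see \citet{Reid2010}. The matching in Lemma~\ref{lem:match} is the standard solution of optimal transport on a tree, see \citet{Evans2012}. Like \citet{Wydmuch2018}, we assume that the top $k$ labels are found exactly. Beam search has an additional error, studied by \citet{Zhuo2020}.

\section{Problem statement}
\label{sec:problem}

An instance $\bx$ and a label vector $\by\in\{0,1\}^m$ are drawn from a distribution $\prob$. Write $\eta_j(\bx)=\prob(y_j=1\mid\bx)$ and fix $1\le k<m$. A classifier $\bh$ returns a set $\hat\calY_k$ of $k$ labels, and its precision@$k$ is $\frac1k\sum_{j\in\hat\calY_k}y_j$. The expected precision is maximized by a set $\calY_k$ of $k$ labels with the largest $\eta_j(\bx)$. The conditional and unconditional regrets are therefore
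\[
\reg_{p@k}(\bh\mid\bx)=\frac1k\sum_{i\in\calY_k}\eta_i(\bx)-\frac1k\sum_{j\in\hat\calY_k}\eta_j(\bx),
\qquad
\reg_{p@k}(\bh)=\mathbb{E}_{\bx}\,\reg_{p@k}(\bh\mid\bx).
\]

Binary probabilities are estimated with a proper loss $\ell(z,q)$, where $z\in\{0,1\}$ and $q\in[0,1]$. For a composite loss, $q$ is the score after inverting the link. Let $\Delta(p,q)$ be the regret of predicting $q$ when $z=1$ has probability $p$. Throughout the paper the loss is \emph{$\lambda$-strongly proper} for some $\lambda>0$, which means $\Delta(p,q)\ge\frac\lambda2(p-q)^2$.

We call the loss \emph{smooth} if
\begin{equation}
\Delta(p,q)=\int_q^p (p-t)\,\frac{2}{\theta(t)}\,dt
\label{eq:smooth}
\end{equation}
for a continuous function $\theta:(0,1)\to(0,2/\lambda]$, and $\Delta(p,q)$ is finite for $0<q<1$. Here $2/\theta$ is the weight function of the loss, that is, minus the second derivative of its Bayes risk. The loss is \emph{symmetric} if $\theta(t)=\theta(1-t)$. Squared, logistic, and exponential loss are smooth and symmetric, with
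\[
\theta(t)=1,\qquad \theta(t)=2t(1-t),\qquad \theta(t)=4\bigl(t(1-t)\bigr)^{3/2},
\]
respectively. If $p\ne q$ and $\Delta(p,q)<\infty$, the mean value theorem applied to~(\ref{eq:smooth}) gives
\begin{equation}
(p-q)^2=\theta(\xi)\,\Delta(p,q)\quad\text{for some $\xi$ strictly between $p$ and $q$.}
\label{eq:mvt}
\end{equation}

\section{Probabilistic label trees}
\label{sec:plt}

Let $T$ be a rooted tree whose leaves are the $m$ labels and whose internal nodes have at least two children each. Its depth $d$ is the largest number of edges on a root-to-leaf path. Let $V$ be the set of \emph{non-root} nodes. We identify $v\in V$ with the edge to its parent $\pa(v)$. The children of $v$ form the set $\ch(v)$, and the labels in its subtree form the set $L_v$. An \emph{antichain} is a subset of $V$ in which no node is an ancestor of another.

Let $z_v=\max_{j\in L_v}y_j$. Suppressing the argument $\bx$, put
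\[
\pi_v=\prob(z_v=1\mid\bx),\qquad p_v=\prob(z_v=1\mid z_{\pa(v)}=1,\bx),
\]
with $p_v=\pi_v$ in the root and $p_v$ arbitrary if $\pi_{\pa(v)}=0$. Then $\pi_v$ is the product of the $p_u$ on the path from the root to $v$, and $\pi_j=\eta_j$ for a leaf $j$.

Conversely, any numbers $p_v\in[0,1]$ such that
\begin{equation}
\sum_{u\in\ch(v)}p_u\ge1\quad\text{for every internal node }v
\label{eq:real}
\end{equation}
come from some distribution of $\by$. Indeed, given $z_v=1$, lay consecutive arcs of lengths $p_u$ around a circle of length one. Set $z_u=1$ for the children whose arcs contain a fresh uniform point. By~(\ref{eq:real}) there is at least one such child.

A \PLT{} has an estimate $q_v(\bx)$ of each $p_v(\bx)$. It multiplies the estimates along paths to get $\hat\pi_v$, and returns $k$ leaves with the largest $\hat\pi_j$.\footnote{Zero estimates are treated as a common, arbitrarily small positive number, which only affects ties at zero. Other ties are broken arbitrarily. Our lower bounds break ties unfavorably. They hold as limits for any other rule, since the ties disappear after slightly lowering the estimates in the leaves that are not to be predicted.} The conditional and unconditional regrets of node $v$ are
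\[
D_v=\pi_{\pa(v)}\,\Delta(p_v,q_v),\qquad \reg_v=\mathbb{E}_{\bx}D_v,
\]
with $0\cdot\infty=0$. Thus $\reg_v$ is $\prob(z_{\pa(v)}=1)$ times the regret of the node classifier on the examples that reach it. For weights $w_v>0$, the training loss $\sum_{v\in V}w_vz_{\pa(v)}\ell(z_v,q_v(\bx))$ has regret
\[
\reg_w=\sum_{v\in V}w_v\,\reg_v .
\]
Standard training uses $w\equiv1$. We leave out the root, because its estimate does not affect the ranking. Including it would change none of our theorems, as it has zero regret in all our lower bounds.

The object of this paper is the smallest constant $C=C(T,k,w,\ell)$ such that
\begin{equation}
\reg_{p@k}(\bh)^2\le C\,\reg_w
\label{eq:C}
\end{equation}
for all distributions and all node classifiers. By Jensen's inequality, it is equivalent to require~(\ref{eq:C}) at a single $\bx$. There we use the abbreviations
\[
M=k\,\reg_{p@k}(\bh\mid\bx),\qquad R=\sum_{v\in V}w_vD_v,
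\]
so that~(\ref{eq:C}) reads $M^2\le k^2CR$.

\section{Suboptimality of the label-wise bounds}
\label{sec:subopt}

Put $e_v=\pi_{\pa(v)}|p_v-q_v|$. When the root is estimated exactly, the analysis of \citet{Wydmuch2018} gives
\begin{equation}
\reg_{p@k}(\bh\mid\bx)\le2\max_j\sum_{v:\,j\in L_v}e_v
\le2\sqrt{\frac2\lambda}\,\max_j\sum_{v:\,j\in L_v}\pi_{\pa(v)}\sqrt{\Delta(p_v,q_v)} .
\label{eq:old1}
\end{equation}
Summing the errors over all labels gives a bound of the type proved by \citet{JasinskaKobus2020}. We write it with the most favorable constant that this summation yields:
\begin{equation}
\reg_{p@k}(\bh)\le\frac1k\sqrt{\frac2\lambda}\,\sum_{v\in V}|L_v|\sqrt{\reg_v}.
\label{eq:old2}
\end{equation}

\begin{proposition}
\label{prop:old}
For a smooth loss and $w\equiv1$, the right-hand sides of~(\ref{eq:old1}) and~(\ref{eq:old2}) cannot certify a constant in~(\ref{eq:C}) smaller than $8d/\lambda$ and $\frac{2}{\lambda k^2}\sum_{v\in V}|L_v|^2$, respectively.
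\end{proposition}
\begin{proof}
Let all labels be relevant with probability one, so that $p_v=\pi_v=1$. The estimates can be chosen to give any sufficiently small values of $D_v$. For~(\ref{eq:old1}) take $D_v=\varepsilon$ on a longest root-to-leaf path and $D_v=0$ elsewhere. For~(\ref{eq:old2}) take $D_v=\varepsilon|L_v|^2$. In both cases the squared right-hand side equals $R$ times the stated constant.
\end{proof}

Table~\ref{tab} compares these constants with the optimal ones, which we derive next.

\begin{table}[ht]
\centering
\caption{The constant in~(\ref{eq:C}) for the complete binary tree, $w\equiv1$, and $k\le m/2$ a power of two. In the last row $0<\gamma<1$ is fixed. The last column is derived in Appendix~\ref{app:depth}.}
\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Loss & From~(\ref{eq:old1}) & From~(\ref{eq:old2}) & Chain rule & Optimal\\
\midrule
squared & $4\log_2m$ & $(m^2-m)/k^2$ & -- & $2\log_2(m/k)+2-2/k$\\
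logistic & $2\log_2m$ & $(m^2-m)/(2k^2)$ & $2$ & $1$\\
$\theta(t)=(t(1-t))^\gamma$ & $\Theta(\log m)$ & $\Theta(m^2/k^2)$ & -- & $\Theta(\log^{1-\gamma}(m/k))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimal regret bounds}
\label{sec:optimal}

An error in a common ancestor of two labels cannot change their order. To use this fact, we compare the optimal and the predicted set directly. The \emph{flow} of a pair of label sets $(S,S')$ is the vector
\[
f_v=|S\cap L_v|-|S'\cap L_v|,\qquad v\in V.
\]
Let $\calF_k$ be the set of flows with $|S|=|S'|=k$. Common labels cancel, so $\calF_k$ is also the set of flows of disjoint pairs with $|S|=|S'|\le\min(k,m-k)$. Every $f\in\calF_k$ satisfies
\[
|f_v|\le\kappa_v:=\min\{k,\;|L_v|,\;m-|L_v|\}.
\]
Give the edge $v$ the length $e_v$, and let $\dist$ be the resulting distance in $T$.

\begin{lemma}
\label{lem:match}
Fix $\bx$. Let $A=\calY_k\setminus\hat\calY_k$ and $B=\hat\calY_k\setminus\calY_k$, and let $f$ be the flow of $(A,B)$. Then:
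\begin{enumerate}
\item[(i)] $0\le\eta_i-\eta_j\le\min\{1,\dist(i,j)\}$ for all $i\in A$ and $j\in B$;
\item[(ii)] $A$ can be matched with $B$ so that each edge $v$ lies on exactly $|f_v|$ of the paths joining matched labels.
\end{enumerate}
Consequently, $M\le\sum_{v\in V}|f_v|\,e_v$.
\end{lemma}

The proof is in Appendix~\ref{app:match}. Since $|f_v|\le|(A\cup B)\cap L_v|$, the lemma implies~(\ref{eq:old1}), together with the extra factor $\min(k,m-k)/k$. It also gives our first theorem, which needs no smoothness. Define the \emph{energy}
\[
\calE=\max_{f\in\calF_k}\sum_{v\in V}\frac{f_v^2}{w_v}.
\]

\begin{theorem}
\label{thm:energy}
For any $T$, $k$, $w$, and any $\lambda$-strongly proper loss,
\[
\reg_{p@k}(\bh)\le\frac1k\sqrt{\frac2\lambda}\,\sum_{v\in V}\kappa_v\sqrt{\reg_v}
\qquad\text{and}\qquad
C\le\frac{2\,\calE}{\lambda k^2}.
\]
For squared loss, which has $\lambda=2$, the second bound is an equality: $C=\calE/k^2$.
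\end{theorem}

The first bound replaces $|L_v|$ in~(\ref{eq:old2}) by a number that never exceeds $k$. The second is the best that can be said about $C$ from $\lambda$ alone. The proof is in Appendices~\ref{app:match} and~\ref{app:lower}.

To go further we have to use the shape of the loss. If the probability in a node is near $s$, a unit of regret buys a squared error of about $\theta(s)$. At the same time, only a fraction $s$ of the probability mass reaches the children. The following recursion balances these two effects. For $a\in[0,\infty)^V$, compute from the leaves upwards
\begin{equation}
c_v=\sup_{0<s<1}\Bigl\{a_v\theta(s)+s\sum_{u\in\ch(v)}c_u\Bigr\},
\qquad
\capa(a)=\sum_{v\in\ch(\mathrm{root})}c_v .
\label{eq:cap}
\end{equation}
The \emph{capacity} is
\[
\Gamma=\max_{f\in\calF_k}\capa\bigl((f_v^2/w_v)_{v\in V}\bigr).
\]
The recursion is monotone, so $\Gamma$ can be computed by dynamic programming over the pairs $(|S\cap L_v|,|S'\cap L_v|)$. Finally, let $\rho=\sup_{(0,1)}\theta\,/\sup_{(1/2,1)}\theta$. This number depends only on the loss and equals $1$ for symmetric losses.

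\begin{theorem}
\label{thm:main}
For any $T$, $k$, $w$, and any smooth strongly proper loss,
\[
\frac{1}{8+2\rho}\cdot\frac{\Gamma}{k^2}\;\le\;C\;\le\;36\,\frac{\Gamma}{k^2}.
\]
In particular, $\reg_{p@k}(\bh)\le\frac6k\sqrt{\Gamma\,\reg_w}$ for all distributions and all node classifiers.
\end{theorem}

The lower bound perturbs a model in which all labels are tied (Appendix~\ref{app:lower}). Up to a further factor of $4$, it holds for every rule that selects $k$ labels from the node estimates. The upper bound routes the labels through a centroid of the tree and truncates their paths at length one (Appendix~\ref{app:upper}).

The theorem settles the role of the depth. Let
\[
\Phi(d)=\sup_{0<s<1}\theta(s)\min\Bigl\{d,\frac1{1-s}\Bigr\}.
\]

\begin{corollary}
\label{cor:depth}
Let the loss be smooth and $w\equiv1$. On every tree of depth $d$ we have $C\le144\,\Phi(d)$ for all $k$, and $C\ge\Phi(d)/(16+4\rho)$ for $k=1$. Hence $C$ is bounded over all trees and all $k$ if and only if $\theta(s)=O(1-s)$ as $s\to1$.
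\end{corollary}

Logistic and exponential loss meet this condition, and squared loss does not. For $\theta(t)=(t(1-t))^\gamma$ with $0\le\gamma\le1$ we get $\Phi(d)=\Theta(d^{1-\gamma})$. The proofs are in Appendix~\ref{app:depth}.

\section{Exact bounds for logistic loss}
\label{sec:log}

For logistic loss, $\Delta(p,q)$ is the binary relative entropy $\kl(p\|q)$. For $0\le r\le1$ let
\[
\psi(r)=2\,\kl\bigl(\tfrac{1+r}2\,\big\|\,\tfrac12\bigr)=(1+r)\ln(1+r)+(1-r)\ln(1-r).
\]
This is twice the regret transform of logistic loss in binary classification. It is convex and increasing, and $\psi(r)\ge r^2$, with $\psi(r)/r^2\to1$ as $r\to0$.

\begin{theorem}
\label{thm:psi}
For logistic loss and any tree, distribution, and node classifiers,
\[
\psi\bigl(\reg_{p@k}(\bh)\bigr)\;\le\;\sum_{v\in V}\frac{\kappa_v}{k}\,\reg_v\;\le\;\sum_{v\in V}\reg_v .
\]
Moreover, let $r\in[0,1]$.
\begin{enumerate}
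\item[(i)] On every tree with $m\ge2k$, there is an example with $\reg_{p@k}(\bh)=r$ in which the first inequality is an equality.
\item[(ii)] If the tree has two disjoint subtrees with at least $k$ leaves each, there is such an example in which both inequalities are equalities.
\end{enumerate}
\end{theorem}

The condition in (ii) always holds for $k=1$, and it holds for the balanced trees used in practice. For these trees $\psi$ is the optimal regret transform of standard \PLT{} training. The remaining trees, and all other weights, are covered by the next theorem. Define the \emph{antichain energy}
\[
\Lambda=\max_{f\in\calF_k}\;\max_{W\text{ antichain}}\;\sum_{v\in W}\frac{f_v^2}{w_v}.
\]

\begin{theorem}
\label{thm:leading}
For logistic loss and any $T$, $k$, $w$, there is a constant $K=K(T,k,w)$ such that, for all distributions and node classifiers,
\[
\reg_{p@k}(\bh)\le\frac1k\sqrt{\frac\Lambda2\,\reg_w}+K\,\reg_w .
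\]
If $\Lambda$ is replaced by any smaller number, the inequality fails for every $K$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:log}. Together with Theorem~\ref{thm:energy}, they show that squared loss pays for the energy of the flow in the whole tree, while logistic loss pays only for its energy on one antichain.

\section{Conclusions}

We have determined how the regret of the node classifiers of a \PLT{} transfers to precision@$k$. The optimal constant is given, up to a universal factor for symmetric losses, by a capacity that depends on the tree, the node weights, and the curvature of the loss. For squared and logistic loss we have obtained exact results. For other losses the factors $1/10$ and $36$ do not match, and the exact constant remains open. It would also be useful to have an equally sharp analysis of beam search.

\appendix

\section{Regret for strongly proper losses}
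\label{app:match}

In all appendices $\bx$ is fixed unless we take an expectation. In proofs of upper bounds we may assume $R<\infty$. Whenever a flow $f$ is under discussion, we write $a_v=f_v^2/w_v$.

\begin{proof}[Proof of Lemma~\ref{lem:match}]
(i) We have $0\le\eta_i-\eta_j\le1$, because $i\in\calY_k$ and $j\notin\calY_k$. Let $u$ be the lowest common ancestor of $i$ and $j$. Let $v_1,\dots,v_n=i$ be the nodes strictly below $u$ on the way to $i$, and put $P=\prod_tp_{v_t}$ and $Q=\prod_tq_{v_t}$. Define $P'$ and $Q'$ in the same way for $j$. Since $j$ is predicted and $i$ is not,
\begin{equation}
Q\le Q',\qquad\text{while}\qquad \eta_i=\pi_uP,\quad\eta_j=\pi_uP'.
\label{eq:pair}
\end{equation}
Hence $\eta_i-\eta_j\le\pi_u|P-Q|+\pi_u|P'-Q'|$. As in \citet{Wydmuch2018}, we telescope:
\[
\pi_u|P-Q|=\Bigl|\sum_{t=1}^n\pi_u\prod_{s<t}p_{v_s}\,(p_{v_t}-q_{v_t})\prod_{s>t}q_{v_s}\Bigr|\le\sum_{t=1}^ne_{v_t}.
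\]
The same holds for $j$, and the two sums add up to $\dist(i,j)$.

(ii) Process the nodes from the leaves upwards. In node $v$, pair unmatched labels of $A\cap L_v$ with unmatched labels of $B\cap L_v$ as long as both kinds remain. Exactly $|f_v|$ labels of $(A\cup B)\cap L_v$ are then left. These are the ones later matched outside $L_v$, so exactly their paths use the edge $v$. No label is left in the root, since $|A|=|B|$.

Finally, $M$ is the sum of $\eta_i-\eta_j$ over the matched pairs. By (i) and (ii), it is at most $\sum_v|f_v|e_v$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:energy}]
Strong properness and $\pi_{\pa(v)}\le1$ give $e_v^2\le\frac2\lambda D_v$. Lemma~\ref{lem:match} then yields $M\le\sqrt{2/\lambda}\sum_v|f_v|\sqrt{D_v}$. The first bound follows from $|f_v|\le\kappa_v$ and $\mathbb{E}\sqrt{D_v}\le\sqrt{\reg_v}$. The Cauchy--Schwarz inequality gives $M^2\le\frac2\lambda\calE R$, which is the second.
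\end{proof}

\section{Lower bounds}
\label{app:lower}

\begin{lemma}
\label{lem:local}
Let the loss be smooth. Let $q_v\in(\frac12,1]$ be estimates, equal to $1$ in the root, such that $\hat\pi_j=\tau$ for all leaves $j$. Let $f\in\calF_k$, and let $W\subseteq V$ be a set of nodes with $q_v<1$. Then
\[
k^2C\ge J:=\sum_{v\in W}a_v\,\theta(q_v)\,\frac{\tau^2}{q_v\hat\pi_v}.
\]
More precisely, if $J>0$, there are examples with $R\to0$ and $\liminf M^2/R\ge J$.
\end{lemma}

\begin{proof}
Assume $J>0$. Let $f$ be the flow of the $k$-sets $(S,S')$. All labels are tied, so we let the \PLT{} predict $S'$. For small $t>0$ put $p_v=q_v$ outside $W$, and
\[
p_v=q_v+t\delta_v,\qquad\delta_v=\frac{\tau f_v\,\theta(q_v)}{w_v\hat\pi_v},\qquad v\in W.
\]
All $p_v$ lie in $(\frac12,1]$, so~(\ref{eq:real}) holds. We have $\eta_j=\tau+t\tau\sum_{v\in W:\,j\in L_v}\delta_v/q_v+O(t^2)$. Therefore
\[
M\ge\sum_{i\in S}\eta_i-\sum_{j\in S'}\eta_j=t\tau\sum_{v\in W}\frac{f_v\delta_v}{q_v}+O(t^2)=tJ+O(t^2).
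\]
By~(\ref{eq:mvt}) and the continuity of $\theta$,
\[
R=t^2\sum_{v\in W}\frac{w_v\hat\pi_{\pa(v)}\delta_v^2}{\theta(q_v)}+o(t^2)=t^2J+o(t^2).\qedhere
\]
\end{proof}

A rule that sees only the estimates cannot distinguish $t$ from $-t$ in this construction. Compare its output with $S$ under $t$, and with $S'$ under $-t$. The first-order terms of the output cancel, so the two values of $M$ add up to at least $tJ+O(t^2)$. Thus the lemma holds for any such rule with $J/4$ in place of $J$.

\begin{proof}[Proof of the equality in Theorem~\ref{thm:energy}]
For $s<1$ close to $1$, take $q_v=s$ in the internal nodes of $V$. Put $\tau=s^d$ and $q_j=\tau/\hat\pi_{\pa(j)}\in[s^d,s]$ in the leaves. Lemma~\ref{lem:local} with $W=V$ and $\theta\equiv1$ gives $k^2C\ge s^{2d}\sum_va_v$. Let $s\to1$ and maximize over $f$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $f\in\calF_k$. We first derive two special cases of Lemma~\ref{lem:local}.

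Let $W$ be an antichain and $s\in(\frac12,1)$. Put $q_v=s$ on $W$ and on the leaves whose paths to the root avoid $W$. Put $q_v=1$ elsewhere. Then $\tau=q_v=\hat\pi_v=s$ on $W$, so
\begin{equation}
\theta(s)\sum_{v\in W}a_v=J\le k^2C.
\label{eq:lowA}
\end{equation}

Next, let $W\subseteq V$ consist of internal nodes. Suppose that numbers $s_v\in(0,1)$, $v\in W$, have product greater than $\frac12$ along every root-to-leaf path. Put $q_v=s_v$ on $W$ and $q_v=1$ in the other internal nodes. Choose $\tau>\frac12$ smaller than all these products, and put $q_j=\tau/\hat\pi_{\pa(j)}\in(\frac12,1)$ in the leaves. Since $\tau^2/(q_v\hat\pi_v)\ge\frac14$, we get
\begin{equation}
\sum_{v\in W}a_v\theta(s_v)\le4k^2C.
\label{eq:lowB}
\end{equation}

Unrolling the recursion~(\ref{eq:cap}) gives
\begin{equation}
\capa(a)=\sup_{s\in(0,1)^V}\sum_{v\in V}a_v\,\theta(s_v)\,\sigma_v,
\label{eq:unrolled}
\end{equation}
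where $\sigma_v$ is the product of $s_u$ over the strict ancestors $u\in V$ of $v$. Fix $s\in(0,1)^V$, and for $0<t\le1$ let $W_t=\{v:t\le\sigma_v<2t\}$. A node $v$ belongs to $W_t$ exactly for $t\in(\sigma_v/2,\sigma_v]$. Hence
\[
\sum_va_v\theta(s_v)\sigma_v=2\int_0^1\sum_{v\in W_t}a_v\theta(s_v)\,dt .
\]

Split $W_t$ into the set $W_t'$ of nodes that have a child in $W_t$, and the rest $W_t''$. Since $\sigma$ decreases down the tree, $W_t''$ is an antichain. By~(\ref{eq:lowA}) and the definition of $\rho$, it contributes at most $\rho k^2C$ to the integrand.

Now let $v'$ and $v''$ be the first and the last node of $W_t'$ on a root-to-leaf path. The product of $s_v$ over the nodes of $W_t'$ on this path is at least $\sigma_{v''}s_{v''}/\sigma_{v'}>t/(2t)=\frac12$. By~(\ref{eq:lowB}), $W_t'$ contributes at most $4k^2C$. Altogether $\capa(a)\le2(4+\rho)k^2C$.
\end{proof}

\section{The capacity upper bound}
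\label{app:upper}

\begin{lemma}
\label{lem:short}
Let the loss be smooth, and let the estimates be such that every root-to-leaf path has length at most $H$ with respect to the edge lengths $e_v$. Then for every $f\in\calF_k$,
\[
\Bigl(\sum_{v\in V}|f_v|\,e_v\Bigr)^2\le(1+H)\,\Gamma R .
\]
\end{lemma}

\begin{proof}
If $e_v>0$, take $\xi_v$ between $p_v$ and $q_v$ as in~(\ref{eq:mvt}), and put $b_v=\pi_{\pa(v)}\theta(\xi_v)$. If $e_v=0$, put $b_v=0$. In both cases $e_v^2=b_vD_v$. By the Cauchy--Schwarz inequality, $(\sum_v|f_v|e_v)^2\le R\sum_va_vb_v$. It remains to show that $\sum_va_vb_v\le(1+H)\capa(a)$.

Let $N_v$ be the sum of $a_ub_u$ over $v$ and its descendants. Let $H_v$ be the largest length of a downward path that starts with the edge $v$. We prove by induction from the leaves that
\begin{equation}
N_v\le(\pi_{\pa(v)}+H_v)\,c_v .
\label{eq:ind}
\end{equation}
Put $c'=\sum_{u\in\ch(v)}c_u$, which is zero for a leaf. Letting $s\to1$ in~(\ref{eq:cap}) shows $c'\le c_v$. Each child $u$ has $H_u\le H_v-e_v$, so the induction hypothesis gives
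\[
N_v\le a_vb_v+(\pi_v-e_v+H_v)\,c' .
\]
If $e_v=0$, then~(\ref{eq:ind}) follows from $\pi_v\le\pi_{\pa(v)}$. Otherwise $\pi_v-e_v=\pi_{\pa(v)}(p_v-|p_v-q_v|)\le\pi_{\pa(v)}\xi_v$, and
\[
N_v\le\pi_{\pa(v)}\bigl(a_v\theta(\xi_v)+\xi_vc'\bigr)+H_vc'\le(\pi_{\pa(v)}+H_v)\,c_v .
\]
Summing~(\ref{eq:ind}) over the children of the root finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $A$ and $B$ be as in Lemma~\ref{lem:match}. Let $o$ be the deepest node with $|L_o|>m/2$. Removing $o$ splits $T$ into branches with at most $m/2$ labels each. We count the edge joining a branch to $o$ as part of that branch.

Start with each branch as a separate group. While there are at least four groups, merge the two with the fewest labels, which together have at most $m/2$ labels. We end with at most three groups. They partition both the labels and the edges, and each has at most $m/2$ labels. For a group $G$, let $R_G=\sum_{v\in G}w_vD_v$, the sum being over its edges.

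Next we truncate the lengths. If the endpoints of the edge $v$ are at distances $\alpha\le\beta$ from $o$, put $\tilde e_v=\min(1,\beta)-\min(1,\alpha)\le e_v$. The path from $o$ to any node $u$ now has length $\min\{1,\dist(o,u)\}$. Hence every path in $T$ has $\tilde e$-length at most $2$. By Lemma~\ref{lem:match}(i) and the triangle inequality,
\begin{equation}
M\le\sum_{i\in A\cup B}\min\{1,\dist(o,i)\}=\sum_{S\in\{A,B\}}\sum_G\;\sum_{v\in G}n_v^S\,\tilde e_v,
\label{eq:route}
\end{equation}
where $n_v^S$ is the number of labels of $S$ whose path to $o$ uses the edge $v$.

Fix $S$ and $G$, and let $S_G$ be the set of labels of $S$ in $G$. At least $m/2\ge|S_G|$ labels lie outside $G$, so we can choose a set $S'$ of $|S_G|$ of them. The flow $f$ of $(S_G,S')$ belongs to $\calF_k$, since $|S_G|\le|S|\le\min(k,m-k)$. For an edge $v$ of $G$, the side of $v$ away from $o$ contains $n^S_v$ labels of $S_G$ and none of $S'$. Hence $|f_v|=n_v^S$.

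Define new estimates as follows. Outside $G$, set them equal to $p_v$. On $G$, move $q_v$ towards $p_v$ until the edge has length $\tilde e_v$. By~(\ref{eq:smooth}) this does not increase $D_v$. Lemma~\ref{lem:short} with $H=2$, applied to these estimates, gives
\[
\sum_{v\in G}n_v^S\,\tilde e_v\le\sqrt{3\Gamma R_G}.
\]
There are at most three groups, so~(\ref{eq:route}) yields $M\le2\sum_G\sqrt{3\Gamma R_G}\le6\sqrt{\Gamma R}$.
\end{proof}

\section{Dependence on the depth}
\label{app:depth}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
By~(\ref{eq:unrolled}), $\capa$ is monotone, positively homogeneous, and subadditive. Its value on the indicator of a path of $n$ edges starting in the root is
\[
g(n)=\sup_{s_1,\dots,s_n\in(0,1)}\sum_{i=1}^n\theta(s_i)\,s_1\cdots s_{i-1}.
\]
We have $\theta(s)\le\Phi(n)(\frac1n+1-s)$ and $\sum_i(1-s_i)s_1\cdots s_{i-1}\le1$. Therefore $g(n)\le2\Phi(n)$. Conversely, take all $s_i=s$ and use $1-s^n\ge1-e^{-n(1-s)}\ge\frac12\min\{1,n(1-s)\}$. This gives $g(n)\ge\Phi(n)/2$.

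The flow of two $k$-sets satisfies $f_v^2\le k\,|(S\cup S')\cap L_v|$. The right-hand side is $k$ times a sum of at most $2k$ indicators of root-to-leaf paths. So $\Gamma\le2k^2g(d)\le4k^2\Phi(d)$.

For $k=1$, pair a deepest leaf with a leaf under another child of the root. This gives $\Gamma\ge g(d)\ge\Phi(d)/2$. Both bounds on $C$ now follow from Theorem~\ref{thm:main}. The last claim holds because $\sup_d\Phi(d)=\sup_s\theta(s)/(1-s)$.
\end{proof}

For $\theta(t)=(t(1-t))^\gamma$, the inequality $\min\{d,\frac1{1-s}\}\le d^{1-\gamma}(1-s)^{-\gamma}$ gives $\Phi(d)\le d^{1-\gamma}$. The choice $s=1-\frac1{2d}$ gives $\Phi(d)\ge d^{1-\gamma}/4$.

\paragraph{The last column of Table~\ref{tab}.}
Let $n=\log_2(m/k)\ge1$. On a level whose subtrees have $l$ leaves, $\sum f_v^2\le2k\min(k,l)$. Equality holds on all levels at once when $S$ and $S'$ are the leaf sets of two subtrees on opposite sides of the root. The top $n$ levels then contribute $2k^2n$, and the remaining ones $2k(k-1)$. Theorem~\ref{thm:energy} gives the entry for squared loss.

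The same flow shows $\Gamma\ge2k^2g(n)$. Treating the top $n$ levels as in the proof above, and the rest by their energy, shows $\Gamma\le2k^2(g(n)+\sup\theta)$. This gives the last row. The entry for logistic loss follows from Theorem~\ref{thm:psi}(ii).

\section{Regret for logistic loss}
\label{app:log}

\begin{proof}[Proof of Theorem~\ref{thm:psi}]
The chain rule and the data processing inequality for relative entropy give
\[
\kl(\alpha\beta\,\|\,\alpha'\beta')\le\kl(\alpha\|\alpha')+\alpha\,\kl(\beta\|\beta').
\]
Take a pair $(i,j)$ matched in Lemma~\ref{lem:match}, and use the notation of~(\ref{eq:pair}). Let $D_{ij}$ be the sum of $D_v$ over the edges between $i$ and $j$. Iterating the above inequality on both sides of $u$, we get
\begin{equation}
D_{ij}\ge\pi_u\bigl(\kl(P\|Q)+\kl(P'\|Q')\bigr).
\label{eq:chain}
\end{equation}

Suppose $\pi_u>0$, so that $P\ge P'$. We have $\kl(P'\|Q')=\kl(1-P'\|1-Q')$, and $\kl$ is jointly convex. Hence
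\[
\kl(P\|Q)+\kl(P'\|Q')\ge2\,\kl\Bigl(\frac{1+P-P'}2\,\Big\|\,\frac{1+Q-Q'}2\Bigr)\ge\psi(P-P').
\]
The last step holds because $\frac{1+Q-Q'}2\le\frac12\le\frac{1+P-P'}2$. Since $\psi$ is convex and $\psi(0)=0$, we obtain $D_{ij}\ge\pi_u\psi(P-P')\ge\psi(\eta_i-\eta_j)$. If $\pi_u=0$, the inequality $D_{ij}\ge\psi(\eta_i-\eta_j)$ is trivial.

There are at most $k$ matched pairs. Jensen's inequality, with zeros added to make $k$ terms, gives
\[
k\,\psi(M/k)\le\sum_{(i,j)}\psi(\eta_i-\eta_j)\le\sum_{(i,j)}D_{ij}=\sum_v|f_v|D_v\le\sum_v\kappa_vD_v .
\]
Taking the expectation over $\bx$ and using Jensen's inequality again proves the first bound. The second follows from $\kappa_v\le k$.

\emph{Equality in (i).} List the leaves so that each set of sibling leaves is consecutive, and put the sets of size exactly two first. Assign the first $2k$ leaves alternately to $A$ and $B$. Set $p_v=q_v=1$ in all internal nodes and $q_j=\frac12$ in all leaves. Set $p_j=\frac{1+r}2$ on $A$, $p_j=\frac{1-r}2$ on $B$, and $p_j=\frac12$ in the other leaves.

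We check~(\ref{eq:real}). It is clear for a node with an internal child. If the children are exactly two leaves, their probabilities add up to $1$. If they are $n\ge3$ leaves, the sum is at least $(n-r)/2\ge1$. Predicting $B$ has regret $r$, and $\frac1k\sum_v\kappa_vD_v=2\,\kl(\frac{1+r}2\|\frac12)=\psi(r)$.

\emph{Equality in (ii).} Let $v$ and $v'$ be the children of the lowest common ancestor of the two subtrees that contain them. Choose $k$-sets $A\subseteq L_v$ and $B\subseteq L_{v'}$. Let the set of relevant labels be $A$ with probability $\frac{1+r}2$, and $B$ otherwise. Below $v$ and $v'$ we may take $p_u=1$ if $L_u$ meets $A\cup B$, and $p_u=0$ otherwise.

Let all estimates be exact, except for $q_v=q_{v'}=\frac12$. The labels of $A\cup B$ then have estimate $\frac12$, and all others have estimate $0$. Predicting $B$ has regret $r$, and $\sum_uD_u=D_v+D_{v'}=\psi(r)$.
\end{proof}

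\begin{proof}[Proof of Theorem~\ref{thm:leading}]
Apply the construction of~(\ref{eq:lowA}) to a flow and an antichain that attain $\Lambda$. By Lemma~\ref{lem:local}, it gives examples with $R\to0$ and $\liminf M^2/R\ge2s(1-s)\Lambda$. Letting $s\to\frac12$ shows that $\Lambda$ cannot be decreased.

In the rest of the proof, all constants, including those in $O(\cdot)$, depend only on $T$, $k$, and $w$. It suffices to show that
\begin{equation}
M^2\le(\Lambda/2+K'M)\,R
\label{eq:goal}
\end{equation}
for a constant $K'$. Indeed, this implies $M\le\sqrt{\Lambda R/2}+K'R$, and Jensen's inequality then gives the theorem.

Inequality~(\ref{eq:goal}) is trivial if $R\ge2M^2/\Lambda$. If $M$ exceeds a fixed positive constant, it follows from Theorem~\ref{thm:energy} for $K'$ large enough. So assume that $R<2M^2/\Lambda$ and that $M>0$ is small. Use the sets, the flow, and the matching of Lemma~\ref{lem:match}, and let $\tau=\min_{j\in B}\eta_j$. Every label of $A$ is at least as probable as every label of $B$. Hence all labels of $A\cup B$ have probabilities in $[\tau,\tau+M]$.

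We first show that $\tau$ is bounded away from zero. Some matched pair has $\eta_i-\eta_j\ge M/k$. For this pair let $\mu=(P+P')/2$. Since $Q\le Q'$, we have $Q\le\mu$ or $Q'\ge\mu$. Thus $\kl(P\|Q)\ge\kl(P\|\mu)$ or $\kl(P'\|Q')\ge\kl(P'\|\mu)$. By~(\ref{eq:mvt}) and $\theta(\xi)\le2\xi\le2P$, both right-hand sides are at least $(P-P')^2/(8P)$. Now~(\ref{eq:chain}) gives
\[
\frac{R}{\min_vw_v}\ge D_{ij}\ge\frac{(\eta_i-\eta_j)^2}{8\eta_i}\ge\frac{M^2}{8k^2(\tau+M)} .
\]
As $R<2M^2/\Lambda$, the sum $\tau+M$ is at least a positive constant. For small $M$, so is $\tau$.

Consider a node with $f_v\ne0$. Its subtree contains a label of $A\cup B$, so $p_v$, $\pi_v$, and $\pi_{\pa(v)}$ are all at least $\tau$. Since $D_v=O(M^2)$, strong properness gives $|p_v-q_v|=O(M)$. In particular $q_v$ is bounded away from zero. By~(\ref{eq:mvt}), $(p_v-q_v)^2=2\bigl(p_v(1-p_v)+O(M)\bigr)\kl(p_v\|q_v)$. Consequently
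\begin{equation}
\ln^2\frac{p_v}{q_v}=\frac{(p_v-q_v)^2}{p_v^2}\bigl(1+O(M)\bigr)=2D_v\Bigl(\frac1{\pi_v}-\frac1{\pi_{\pa(v)}}+O(M)\Bigr).
\label{eq:logratio}
\end{equation}

For every matched pair, (\ref{eq:pair}) gives
\[
\frac{\eta_i-\eta_j}{\tau+M}\le\ln\frac{\eta_i}{\eta_j}=\ln\frac P{P'}\le\ln\frac PQ-\ln\frac{P'}{Q'} .
\]
Summing over the pairs, we get $M/(\tau+M)\le\sum_{v:f_v\ne0}|f_v|\,|\ln(p_v/q_v)|$.

For each $t$, the nodes with $f_v\neq0$ and $1/\pi_{\pa(v)}\le t<1/\pi_v$ form an antichain. This antichain is empty unless $1\le t<1/\tau$. Integrating over $t$ gives
\[
\sum_{v:f_v\ne0}a_v\Bigl(\frac1{\pi_v}-\frac1{\pi_{\pa(v)}}\Bigr)\le\Lambda\Bigl(\frac1\tau-1\Bigr).
\]
By the Cauchy--Schwarz inequality and~(\ref{eq:logratio}),
\[
M^2\le2R\,(\tau+M)^2\Bigl(\Lambda\Bigl(\frac1\tau-1\Bigr)+O(M)\Bigr)=R\,\bigl(2\Lambda\tau(1-\tau)+O(M)\bigr).
\]
Since $\tau(1-\tau)\le\frac14$, this is~(\ref{eq:goal}).
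\end{proof}

\end{document}
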